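# The Worst-Case Error of ℓp-Norm Multiple Kernel Learning on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for multiple kernel learning (MKL) usually hold uniformly over a hypothesis class, so they cannot show how the norm on the kernel weights affects the classifier that is actually returned. We determine the worst-case error of that classifier on separable data, up to universal constants and for every $p\in[1,\infty]$, for bounded kernels and no offset.

Let $M$ be the number of kernels, $n$ the sample size and $\Delta$ the squared radius-margin ratio. Put $p^*=p/(p-1)$ and $d=\Delta\min\{p^*,\log(eM)\}$. The error has order

$$\frac dn\,\log\Big(e+\min\Big\{\frac{p^*\Delta}{d},\ \Delta M,\ \frac nd\Big\}\Big).$$

The upper bound holds for the hard-margin solution, with ties at $p=1$ resolved by maximum entropy. The lower bound holds simultaneously for all values of the hinge-loss regularization parameter, provided that $\Delta$ exceeds a universal constant, $M\ge\Delta^{10}$ and $n\ge d\log^2d$.

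If in addition $n\ge M$, then $\ell_1$-norm MKL has worst-case error $\Theta(\Delta\log^2M/n)$, even when three kernels suffice to separate the data. On the same class of problems, $p=1+1/\log M$ attains the minimax rate $\Theta(\Delta\log M/n)$.

## 1 Introduction

Multiple kernel learning trains a support vector machine (SVM) together with a mixture of $M$ given kernels (Lanckriet et al., 2004). Early formulations constrained the $\ell_1$-norm of the mixture and produced sparse solutions. Kloft, Brefeld, Sonnenburg and Zien (2010) replaced this constraint by an $\ell_p$-norm and found that non-sparse mixtures often predict better.

Their theory pointed the other way. They converted a Rademacher bound for $p=1$ into a bound for every $p$ and evaluated it in two scenarios. For a sparse ground truth, $p=1$ had the best bound. For a uniform ground truth, all $p$ tied. They conjectured that their bounds for $p>1$ lose a logarithmic factor, and they reported that $\ell_1$-norm MKL seems especially liable to return poor solutions.

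For fixed $p>1$ that logarithm is known to be removable (Cortes et al., 2010; Kloft and Blanchard, 2011), and faster rates hold under spectral assumptions (Kloft and Blanchard, 2011; Suzuki, 2011). However, the size of a hypothesis class cannot distinguish $p=1$ from $p=1+1/\log M$, because these two classes agree up to a constant rescaling.

More precise results exist in two special cases. For a single kernel, Hanneke and Kontorovich (2021, 2026) give an optimal margin bound, without logarithms, for the hard-margin SVM. For rank-one kernels, $\ell_1$-norm MKL is a maximum-margin vote over $M$ features and their negatives. Every vote over $M$ binary classifiers with margin $\gamma$ on the whole sample has error
$$O\Big(\frac{\log M\,\log(\gamma^2n/\log M)}{\gamma^2n}\Big)$$
(Larsen and Schalburg, 2025, refining Breiman, 1999).

Grønlund et al. (2019, 2020) show that some large-margin vote can be this bad. Høgsgaard et al. (2023) show that an adversarial weak learner can steer boosting to such a vote. Neither lower bound concerns the exact optimizer over a fixed set of features, which is what MKL computes.

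### 1.1 Outline of the Results

We analyze that optimizer for all $p$, on separable data with bounded kernels and no offset.

**An upper bound.** Theorem 1 bounds the error of the hard-margin solution by the expression in the abstract. At $p=1$, with maximum-entropy tie-breaking, the second logarithm stops growing at $\log(\Delta M)$, even for infinite-dimensional kernels. For the maximum-margin vote this improves the bound displayed above once $n$ is superpolynomial in $\Delta M$.

Two parts of this picture are not new. The case $p=\infty$ is the bound of Hanneke and Kontorovich. An expected error of $O(p^*\Delta/n)$ follows from classical leave-one-out arguments (see Zhang, 2002). Theorem 1 shows that beyond $p^*=\log M$ the dependence on $p^*$ is only logarithmic.

**A matching example.** Theorem 2 constructs kernels and a distribution on which this error is incurred, for large $\Delta$, $M\ge\Delta^{10}$ and $n\ge d\log^2 d$. It covers every minimizer for every regularization parameter $C$, so it applies even if $C$ is tuned on the test distribution.

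Section 2 states the two theorems, and Sections 3 and 4 prove them. Section 5 applies them to a sparse and a non-sparse scenario, and Section 6 concludes.

## 2 Multiple Kernel Learning – A Margin View

### 2.1 Preliminaries

We are given feature maps $\psi_m:\mathcal X\to\mathcal H_m$ into Hilbert spaces, $m=1,\dots,M$, with $\|\psi_m(x)\|\le1$. A vector $w=(w_m)_m$ defines $h_w(x)=\sum_m\langle w_m,\psi_m(x)\rangle$. Its error is $R(w)=P[y\,h_w(x)\le0]$, where $y\in\{\pm1\}$. We identify an example with $z=(y\psi_m(x))_m$, so that $y\,h_w(x)=\langle w,z\rangle$.

On an i.i.d. sample $z_1,\dots,z_n$, $\ell_p$-norm MKL solves

$$\min_{w,\ \theta\ge0,\ \|\theta\|_p\le1}\quad C\sum_{i=1}^n\big(1-\langle w,z_i\rangle\big)_++\frac12\sum_{m=1}^M\frac{\|w_m\|^2}{\theta_m}.\tag{P}$$

Minimizing over $\theta$ turns the last term into $\frac12\|w\|_{2,q}^2$, where $q=2p/(p+1)$ and $\|w\|_{2,q}^q=\sum_m\|w_m\|^q$ (Micchelli and Pontil, 2005, Lemma 26). The conjugate exponent of $q$ is $2p^*$.

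The *hard-margin solution* corresponds to $C=\infty$. It minimizes $\|w\|_{2,q}$ subject to $\langle w,z_i\rangle\ge1$ for all $i$, and it also solves (P) for all sufficiently large $C$. It is unique for $p>1$. For $p=1$ we take the minimizer whose mixture $\theta$ has maximum entropy. Appendix A shows that this is the limit of the solutions as $p\downarrow1$.

We work with the rescaled norm
$$\|w\|_{(p)}=M^{1/(2p^*)}\|w\|_{2,q}.$$
Every example has dual norm at most $1$. The usual inequalities between $\ell_q$-norms give

$$\|w\|_{(1)}\le\|w\|_{(p)}\le\min\big\{\|w\|_{(\infty)},\ M^{1/(2p^*)}\|w\|_{(1)}\big\}.\tag{1}$$

A sample is *$(p,\Delta)$-separable* if some $w$ with $\|w\|_{(p)}^2\le\Delta$ satisfies $\langle w,z\rangle\ge1$ on all its points. A distribution is $(p,\Delta)$-separable if one such $w$ does so almost surely. In this notation, the radius-margin bound of Kloft et al. has order $\sqrt{\Delta\log M/n}$.

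### 2.2 The Error of ℓp-Norm MKL

Throughout, logarithms are natural, implied constants are universal, and

$$\ell=\min\{p^*,\log(eM)\},\qquad d=\Delta\ell,\qquad\kappa=\min\Big\{\frac{p^*}{\ell},\ \Delta M,\ \frac nd\Big\}.$$

**Theorem 1 (Upper bound).** *There is a universal constant $c_1$ with the following property. Fix $p\in[1,\infty]$, $\Delta\ge1$, $\delta\in(0,1)$, any $M$ feature maps as above, and any distribution. With probability at least $1-\delta$, if the sample is $(p,\Delta)$-separable, then its hard-margin solution $\hat w$ satisfies*
$$R(\hat w)\le c_1\,\frac{d\log(e+\kappa)+\log(1/\delta)}{n}.$$

**Theorem 2 (Lower bound).** *There are universal constants $c_2,\Delta_0>0$ with the following property. Let $p\in[1,\infty]$, $\Delta\ge\Delta_0$, $M\ge\Delta^{10}$ and $n\ge d\log^2d$. Then there are $M$ feature maps as above, each of dimension at most two, and a distribution such that:*

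1. *The distribution is $(r,\Delta)$-separable for every $r\in[1,\infty]$. For $r=1$ the separator can be chosen to use three kernels.*
2. *With probability at least $9/10$, every solution $\hat w$ of (P), for every $C\in(0,\infty]$, satisfies*
$$R(\hat w)\ge c_2\,\frac{d\log(e+\kappa)}{n}.$$

## 3 Counting Misclassified Subsets

This section proves Theorem 1. Fix examples $z_1,\dots,z_{n+k}$. Call a set $U$ of $k$ indices *bad* if its complement $S$ is $(p,\Delta)$-separable and the hard-margin solution $w_S$ satisfies $\langle w_S,z_i\rangle<1/2$ for all $i\in U$.

**Proposition 3.** *For every $k\ge1$, the number of bad sets is at most $\exp\big(O(k+d\log(e+\kappa))\big)$.*

Passing from such a count to a random sample is a standard use of exchangeability (cf. Gärtner and Welzl, 2001).

**Proof of Theorem 1.** Take $k=\lceil d\log(e+\kappa)+\log(1/\delta)\rceil$. Then there are at most $e^{ck}$ bad sets, for a universal $c$. Let $X=R(\hat w)$ if the sample is $(p,\Delta)$-separable, and $X=0$ otherwise.

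The moment $\mathbb EX^k$ is the probability that the sample is $(p,\Delta)$-separable and $k$ fresh examples are all misclassified. In that event the fresh examples form a bad set. By exchangeability,
$$\mathbb EX^k\le e^{ck}\Big/\binom{n+k}{k}\le\Big(\frac{e^ck}{n}\Big)^k.$$
Markov's inequality gives $P[X>e^{c+1}k/n]\le e^{-k}\le\delta$. ∎

To prove Proposition 3 we encode each bad set by a short message. Dual variables tell the decoder where to look for members of $U$. An online learner guesses which of the inspected points belong to $U$, and the message lists the wrong guesses.

Until the end of Section 3.3 we assume $p>1$. We restrict each $\mathcal H_m$ to the span of the fixed examples, and write
$$\|\cdot\|=\|\cdot\|_{(p)},\qquad F=\tfrac12\|\cdot\|^2,\qquad\mu=\frac1{2p^*}\le q-1.$$
Let $D_F(w',w)=F(w')-F(w)-\langle\nabla F(w),w'-w\rangle$. We use the strong convexity inequality

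$$D_F(w',w)\ge\frac\mu2\|w'-w\|^2.\tag{2}$$

For $1<q\le2$, half the squared $L_q$-norm is $(q-1)$-strongly convex (Ball et al., 1994). The norm $\|\cdot\|_{2,q}$ embeds isometrically in $L_q$ by means of Gaussian variables, so (2) follows.

### 3.1 Locating a Bad Set in Dual Space

A working set $W$ of indices need not be separable, so we associate with it the problem
$$\min_{w,\ \xi\ge0}\ F(w)+2\Delta\xi\quad\text{s.t.}\quad\langle w,z_i\rangle\ge1-\xi\quad(i\in W).$$
For each $W$, fix a solution $(w_W,\xi)$ and multipliers $\alpha_i\ge0$. With $|\alpha|=\sum_i\alpha_i$, the KKT conditions are
$$\nabla F(w_W)=\sum_i\alpha_iz_i,\qquad|\alpha|\le2\Delta,\qquad|\alpha|\,\xi=2\Delta\xi,\qquad\alpha_i\big(\langle w_W,z_i\rangle-1+\xi\big)=0.$$

Let $U$ be bad with complement $S\subseteq W$, and put $v_i=1-\langle w_S,z_i\rangle$. Then $v_i\le0$ on $S$, $v_i>1/2$ on $U$, and $|v_i|\le2\sqrt\Delta$ everywhere. Define
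$$A=A(W)=\sum_{i\in U\cap W}\alpha_iv_i.$$

**Proposition 4.** *We have*
$$D_F(w_S,w_W)+\Delta\xi+\sum_{i\in S}\alpha_i|v_i|\le A.\tag{3}$$
*If $W\ne S$, then $A\ge\mu/32$.*

**Proof.** The KKT conditions give
$$D_F(w_S,w_W)=F(w_S)-F(w_W)-2\Delta\xi+\sum_{i\in W}\alpha_iv_i.$$
The multipliers $\beta_i$ of the hard-margin problem on $S$ sum to $\|w_S\|^2\le\Delta$. By convexity,
$$F(w_W)\ge F(w_S)+\sum_{i\in S}\beta_i\big(\langle w_W,z_i\rangle-1\big)\ge F(w_S)-\Delta\xi.$$
These two relations prove (3).

Now let $i\in U\cap W$. If $\xi\ge1/4$, then (3) gives $A\ge1/4$. Otherwise $\|w_W-w_S\|\ge\langle w_W-w_S,z_i\rangle\ge1/4$, and (2) and (3) give $A\ge\mu/32$. ∎

The last estimate degenerates as $p\downarrow1$. However, curvature is lost only in the $M$ directions that rescale the blocks of $w_W$. Leverage scores control these directions.

**Proposition 5.** *For each $W$ there is a probability distribution $\pi_W$ on $W$ such that $\pi_W(U)\ge(2048\,\Delta^{3/2}M)^{-1}$ for every bad set $U$ whose complement $S$ satisfies $S\subsetneq W$.*

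**Proof.** If $\alpha=0$, Proposition 4 shows that no such $U$ exists, so assume $\alpha\neq0$. Let $Q$ project each block orthogonally onto the span of the corresponding block of $w_W$. As $b\in\mathbb R$ and $w'$ vary, the vectors
$$\big(\sqrt{\alpha_i}\,(b-\langle Qw',z_i\rangle)\big)_{i\in W}$$
form a subspace $V$ of dimension at most $M+1$. Let $\zeta_i$ be the diagonal entries of the orthogonal projector onto $V$. Then $\sum_i\zeta_i\le2M$, and $x_i^2\le\zeta_i\|x\|_2^2$ for $x\in V$. Let $\pi_W$ be the average of the two distributions proportional to $\alpha$ and to $\zeta$.

Fix $U$ and put $a=\sum_{i\in U\cap W}\alpha_i$. By Proposition 4, $a>0$ and
$$A\le2\sqrt\Delta\,a,\qquad\sum_{i\in W}\alpha_iv_i^2\le2\sqrt\Delta\cdot2A\le8\Delta a.$$
If $a\ge1/(64\sqrt\Delta)$, then $a/|\alpha|\ge1/(128\Delta^{3/2})$ and we are done. Assume the contrary.

Put $w^\perp=w_S-Qw_S$. The reverse Minkowski inequality for the exponent $q/2\le1$ gives $F(w_S)\ge F(Qw_S)+\frac12\|w^\perp\|^2$. Each block of $\nabla F(w_W)$ is a multiple of the same block of $w_W$, so $\langle\nabla F(w_W),w^\perp\rangle=0$. Since $D_F(Qw_S,w_W)\ge0$, we obtain
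$$\|w^\perp\|^2\le2D_F(w_S,w_W)\le4\sqrt\Delta\,a\le\tfrac1{16}.$$

Hence $g_i=1-\langle Qw_S,z_i\rangle=v_i+\langle w^\perp,z_i\rangle$ is at least $1/4$ on $U$. Moreover,
$$\sum_{i\in W}\alpha_ig_i^2\le16\Delta a+2|\alpha|\,\|w^\perp\|^2\le32\Delta^{3/2}a.$$
The vector $(\sqrt{\alpha_i}\,g_i)_i$ lies in $V$. Therefore
$$\sum_{i\in U\cap W}\zeta_i\ge\frac{a/16}{32\Delta^{3/2}a}=\frac1{512\Delta^{3/2}}.$$
Normalizing and averaging lose a factor of at most $4M$. ∎

### 3.2 Recognizing Its Members Online

We use a margin version of the $p$-norm Perceptron (Grove et al., 2001; Gentile, 2003). Let $\Psi=\frac12\|\cdot\|_{(r)}^2$ for some $r>1$, and let $\mu'=1/(2r^*)$.

A *detector of scale $v$* maintains a vector $w$, initially $w^0$. It *flags* an example $z$ if $\langle w,z\rangle\le1-v/2$. It changes state only when told that it has made a mistake. It then adds $\frac{\mu'v}2z$ to $\nabla\Psi(w)$ if it flagged $z$, and subtracts this vector otherwise.

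Relative to a bad set, a *mistake* consists of flagging an index with $v_i\le0$ or failing to flag one with $v_i\ge v$.

**Proposition 6.** *On any sequence of indices, a detector that is told of exactly its mistakes makes at most $8D_\Psi(w_S,w^0)/(\mu'v^2)$ of them.*

**Proof.** With $\vartheta=\nabla\Psi(w)$ we have $D_\Psi(w_S,w)=\Psi(w_S)+\Psi^*(\vartheta)-\langle w_S,\vartheta\rangle\ge0$. By (2), the conjugate $\Psi^*$ is $1/\mu'$-smooth in the dual norm. At a mistake, $\langle w_S-w,z\rangle$ has the sign of the update and absolute value at least $v/2$. The update therefore decreases $D_\Psi(w_S,w)$ by at least $\mu'v^2/4-\mu'v^2/8$. ∎

We need two instances.

- A *global* detector has $r^*=\ell$ and $w^0=0$. Either $r=p$ or $M^{1/r^*}\le e$, so (1) gives $\|w_S\|_{(r)}^2\le e\Delta$. It makes at most $22d/v^2$ mistakes.
- A *local* detector has $r=p$ and $w^0=w_W$. By (3), it makes at most $8A(W)/(\mu v^2)$ mistakes.

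### 3.3 Proof of Proposition 3

For real $m>0$, a set of size at most $s$ has at most

$$\exp\big(m\log(e+es/m)\big)\tag{4}$$

subsets of size at most $m$. Indeed, their number is at most $x^{-m}(1+x)^s$ with $x=m/(m+s)$. We also use

$$d\log(e+Kk/d)\le d\log(e+K)+k\qquad(K\ge0).\tag{5}$$

We distinguish which of its three values $\kappa$ takes.

**The case $\kappa=n/d$.** Run a global detector of scale $1/2$ through all $n+k$ indices. The positions of its at most $88d$ mistakes determine $U$. The claim follows from (4).

**A decoder for the other two cases.** The decoder starts with $W=\{1,\dots,n+k\}$ and runs for at most $4k$ rounds. In each round it uses fresh random numbers to draw indices from a distribution determined by $W$, and shows them to detectors. The message gives the positions of each detector's mistakes and the number of rounds. At the end of a round, the decoder deletes from $W$ every index that was flagged without a mistake or left unflagged with a mistake. It outputs the deleted indices.

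With the correct message for $U$, only members of $U$ are deleted. Any index with $v_i\ge v$ that is shown to a detector of scale $v$ is deleted.

Suppose that, while $W\ne S$, each round deletes an index with conditional probability at least $1/2$. Reaching $W=S$ then takes at most $2k$ rounds in expectation, and at most $4k$ rounds with probability at least $1/2$. For fixed random numbers, each message decodes to at most one set. Averaging over the random numbers shows that *the number of bad sets is at most twice the number of messages*.

**The case $\kappa=\Delta M$.** Use one global detector of scale $1/2$. In each round, show it $t=\lceil2048\Delta^{3/2}M\rceil$ independent draws from $\pi_W$. By Proposition 5, one of them lies in $U$ with probability at least $1-1/e$. A message specifies the number of rounds and at most $88d$ positions out of $4kt$. Since $t=O(\kappa^2)$, the claim follows from (4) and (5).

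**The case $\kappa=p^*/\ell$.** Here we balance two effects. When $A$ is large, members of $U$ are easy to find. When $A$ is small, a local detector makes few mistakes.

Divide the rounds into phases $s=0,\dots,J$, where $J$ is the least integer with $2^{-J}d<1/32$. Phase $s$ continues as long as $A(W)>\mu d\,2^{-s}$, checked before each round. Phases may be empty. By Proposition 4, the last phase ends only when $W=S$. The decoder cannot compute $A$, so the message includes the phase lengths. There are at most $2^{4k+J+1}=e^{O(k+d)}$ choices for these.

At the start of each phase, create new detectors of scales $2^{j-1}$ for $0\le j\le\lceil\log_2(2\sqrt\Delta)\rceil$. They are global in phase $0$ and local afterwards. A phase $s\ge1$ starts with $A\le2\mu d\,2^{-s}$. In both cases, detector $(s,j)$ makes at most
$$m_{sj}=88\,d\,2^{-s}4^{-j}$$
mistakes. In each round of phase $s$, show it
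$$t_{sj}=\lceil8\kappa\,2^s4^j\rceil$$
independent draws from $\alpha/|\alpha|$.

To check that a round makes progress, let $U_j=\{i\in U\cap W:2^{j-1}<v_i\le2^j\}$. Then
$$\mu d\,2^{-s}<A\le\sum_j2^j\alpha(U_j).$$
So some $j$ has $\alpha(U_j)\ge\frac12\mu d\,2^{-s}4^{-j}$. Since $|\alpha|\le2\Delta$, this gives $\alpha(U_j)/|\alpha|\ge1/(8\kappa2^s4^j)$. Detector $(s,j)$ is therefore shown a member of $U_j$ with probability at least $1-1/e$, and that member is deleted.

By (4) and $\kappa\ge1$, the logarithm of the number of possible mistake lists is at most
$$\sum_{s,j}m_{sj}\log\Big(e+\frac{4ek\,t_{sj}}{m_{sj}}\Big)\le88d\sum_{s,j}2^{-s}4^{-j}\Big[\log\Big(e+\frac{2\kappa k}d\Big)+s\log4+j\log16\Big].$$
The series converge, and by (5) the total is $O(k+d\log(e+\kappa))$. This proves the proposition for $p>1$.

**The exponent $p=1$.** By Proposition 9 in Appendix A, a set that is bad for $(1,\Delta)$ is bad for $(p,2\Delta)$ whenever $p$ is close enough to $1$. There are finitely many sets, so one such $p$ serves for all of them. This change at most doubles $d$ and $\kappa$, and the bound just proved applies. ∎

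## 4 A Hard Instance

This section proves Theorem 2. As in Auer and Ortner (2007), Grønlund et al. (2019) and Høgsgaard et al. (2023), the errors occur on light atoms that the sample misses. The additional task is to force them on the optimizer.

We do this with an anchor point, which makes low margins on unsampled atoms reduce the norm of the solution. Guard points limit the reduction available from any one atom, so the optimizer must misclassify many. Two further atoms deal with small values of $C$.

We first record a standard consequence of the fourth moment method.

**Proposition 7.** *For every $K\ge1$ there is a multiset $\mathcal E\subset\{\pm1\}^K$ of size at most $(2K)^4$ with the following property. For $\varepsilon$ uniform on $\mathcal E$, every $g\in\mathbb R^K$ equals $\mathbb E[a(\varepsilon)\varepsilon]$ for some function $a$ with $|a|\le\sqrt3\,\|g\|_2$.*

**Proof.** Take a field of characteristic two whose size lies in $[K,2K]$. Evaluate a random polynomial of degree at most three at $K$ points and apply a nontrivial additive character. This gives four-wise independent uniform signs.

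For $b\in\mathbb R^K$ we then have $\mathbb E\langle b,\varepsilon\rangle^2=\|b\|_2^2$ and $\mathbb E\langle b,\varepsilon\rangle^4\le3\|b\|_2^4$. Hölder's inequality yields $\mathbb E|\langle b,\varepsilon\rangle|\ge\|b\|_2/\sqrt3$. The left side is the support function of the convex set $\{\mathbb E[a(\varepsilon)\varepsilon]:|a|\le1\}$. This set therefore contains the ball of radius $1/\sqrt3$. ∎

### 4.1 Kernels and Distribution

**Parameters.** The hypotheses imply $\kappa\ge1$. Set
$$\sigma=\frac{\sqrt\Delta}{26},\qquad u=\Big\lfloor\frac{\sigma^2}{2^{16}}\Big\rfloor,\qquad L=\Big\lceil\frac\ell4\Big\rceil,\qquad B=32\big\lceil\kappa^{1/20}\big\rceil,\qquad N=LBu.$$
Take $\mathcal E$ from Proposition 7 with $K=Bu$, and let $I=\{\pm1\}^L\times\mathcal E$. For large $\Delta_0$ we have $Lu=\Theta(d)$ and

$$1024N\le p^*\sigma^2,\qquad8N\log N\le n,\qquad|I|\le M/2.\tag{6}$$

The first inequality follows from $L\le\ell$, $B\le64\kappa$ and $\ell\kappa\le p^*$. The second follows from $N\le d\kappa^{1/20}/1000$ and $n/d\ge\max\{\kappa,\log^2d\}$. For the third, use $2^L\le3M^{0.18}$ and $2Bu\le\Delta\kappa^{1/20}/500$, together with $\Delta\le M^{0.1}$ and $\kappa\le M^{1.1}$.

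**Atoms.** There are $N$ *light* atoms $x=(j,i)$, in $L$ groups indexed by $j$, each of size $Bu$. Each light atom $x$ has a *guard* $x'$. There is also an *anchor* $o$, and there are two atoms $x^+,x^-$. The table defines their masses, a scalar feature $\phi_\omega$ for each $\omega=(s,\varepsilon)\in I$, and a planar feature $\chi$.

| Atom | Mass | $\phi_\omega$ | $\chi$ |
|---|---|---|---|
| $x=(j,i)$ | $\eta=1-(2/B)^{1/n}$ | $1+\sigma s_j\varepsilon_i$ | $0$ |
| $x'$ | $1/(4N)$ | $\phi_\omega(x)+32$ | $0$ |
| $o$ | the remainder | $2-\frac1N\sum_{x\text{ light}}\phi_\omega(x)$ | $0$ |
| $x^+$ | $N/n$ | $0$ | $(1,0)$ |
| $x^-$ | $N/(2n)$ | $0$ | $(-\frac12,\frac12)$ |

We have $\log(B/2)/(2n)\le\eta\le\log(B/2)/n$. By (6), the anchor has mass at least $1/2$.

**Kernels.** An input consists of an atom and an independent fair sign $y$, and its label is $y$. Let $Z=\sigma+33$ and $M'=|I|\,\lfloor M/(2|I|)\rfloor\in[M/4,M/2]$. We use $M'$ *main* feature maps $y\phi_\omega/Z$, with every $\omega$ repeated equally often. We also use $M'$ copies of the *side* feature map $y\chi/Z$. Any remaining maps are zero.

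Write $w_m=(Z/M')\tilde w_m$. Let $\mathbb E$ and $\mathbb E'$ denote averages over the main and the side kernels. The margin $y\,h_w$ depends only on the atom and equals
$$f=\mathbb E[\tilde w\,\phi]+\langle\mathbb E'\tilde w,\chi\rangle.$$

**Separability.** Take $\tilde w=1$ on the main kernels and $\tilde w=(1,3)$ on the side kernels. Then $f\ge1$ everywhere and $\|w\|_{(\infty)}^2=11MZ^2/M'\le44Z^2\le\Delta$. By (1), this covers every exponent.

For a sparse separator, give weight $w_m=Z/2$ to two main kernels $(s,\varepsilon)$ and $(-s,\varepsilon)$, and weight $Z(1,3)$ to one side kernel. The margins are the same, and $\|w\|_{(1)}^2\le18Z^2\le\Delta$. This proves part 1.

### 4.2 A Typical Sample

Let $U$ now denote the set of unsampled light atoms, and let $n_\pm$ count the occurrences of $x^\pm$. We claim that the following hold with probability $1-O(1/u)$:

- (a) Every guard is sampled, and the anchor is sampled at least $N$ times.
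- (b) We have $n_-\le n_+$ and $n_++n_-\le2N$.
- (c) We have $|U|\le3Lu$, and at least $\lceil L/2\rceil$ groups each contain at least $u$ atoms of $U$.

Some guard is missed with probability at most $Ne^{-n/(4N)}\le1/N$. The rest of (a), and (b), follow from Chebyshev's inequality.

Each light atom is missed with probability $2/B$. These events are pairwise negatively correlated, since $(1-2\eta)^n\le(1-\eta)^{2n}$. Chebyshev's inequality gives $P[|U|>3Lu]\le2/(Lu)$. It also shows that a given group has fewer than $u$ missed atoms with probability at most $2/u$. By Markov's inequality, this happens in more than half of the groups with probability at most $4/u$.

For large $\Delta_0$, conditions (a)–(c) thus hold with probability at least $9/10$. We fix such a sample, and the rest of the proof is deterministic.

### 4.3 Every Solution Has Large Error

Let $\hat w$ solve (P). We may assume $C<\infty$, since every hard-margin minimizer also solves (P) for large finite $C$. We may also assume $\hat w\ne0$, since $R(0)=1$.

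At $\hat w$, the subdifferentials of $\frac12\|\cdot\|_{2,q}^2$ and $\frac1q\|\cdot\|_{2,q}^q$ are positive multiples of each other. Hence, for some $\lambda>0$, the rescaled solution $\tilde w$ minimizes
$$\frac1q\,\mathbb E|\tilde w|^q+\frac1q\,\mathbb E'\|\tilde w\|_2^q+\lambda\sum_{\text{sample}}(1-f)_+.$$
This problem splits into a main part and a side part.

**Strong regularization: $\lambda<1/(2N)$.** Put $b=\lambda\big(n_+\chi(x^+)+n_-\chi(x^-)\big)$. By (b), $\|b\|_2<1$.

In the side problem, replace each hinge $(1-f)_+$ by its lower bound $1-f$. The resulting problem has a unique minimizer. It is constant across the side kernels and equals a nonnegative multiple of $b$. Its norm is $\|b\|_2^{1/(q-1)}$ if $q>1$ and $0$ if $q=1$.

Both margins are below $1$ at this point, so the lower bound is attained there. It is therefore also the unique minimizer of the original side problem. Since $\langle b,\chi(x^-)\rangle=\lambda(n_--n_+)/2\le0$, the atom $x^-$ is misclassified. Thus
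$$R(\hat w)\ge\frac N{2n}=\frac{LuB}{2n}.\tag{7}$$

**Weak regularization: $\lambda\ge1/(2N)$.** We first build a competitor of small norm for the main problem. By (c), we can choose $U'\subseteq U$ consisting of exactly $u$ atoms from each of $\lceil L/2\rceil$ groups. Put
$$\tau=\frac{8|U'|}N\in\Big[\frac4B,\frac8B\Big],\qquad g_{ji}=\tau-16\cdot\mathbf 1[(j,i)\in U'].$$
Then $\tau\le1/4$ and $\|g_j\|_2\le\tau\sqrt{Bu}+16\sqrt u\le18\sqrt u$. Proposition 7 provides functions $a_j$ with
$$(1-\tau)\,\sigma\,\mathbb E[a_j(\varepsilon)\varepsilon]=g_j,\qquad|a_j|\le\frac{64\sqrt u}\sigma\le1.$$

Consider the Riesz product
$$\Pi(s,\varepsilon)=\prod_{j=1}^L\big(1+s_ja_j(\varepsilon)\big).$$
It is nonnegative, has mean $1$, and satisfies $\mathbb E[\Pi s_j\varepsilon_i]=\mathbb E[a_j\varepsilon_i]$. The weights $(1-\tau)\Pi$ therefore have margin $-15$ on $U'$ and margin $1$ on the other light atoms. Their margin is $2(1-\tau)-(1-2\tau)=1$ on the anchor, and at least $9$ on the guards. They incur no training loss.

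Since $1/q=1-1/(2p^*)$, Hölder's inequality and (6) give
$$\|\Pi\|_{L_q}\le\|\Pi\|_{L_1}^{1-1/p^*}\|\Pi\|_{L_2}^{1/p^*}\le\exp\Big(\frac{4096\,Lu}{2p^*\sigma^2}\Big)\le e^{2/B}\le e^{\tau/2}.$$
Here we used $\mathbb E\Pi^2=\mathbb E\prod_j(1+a_j^2)$. So the competitor has $L_q$-norm at most $(1-\tau)e^{\tau/2}\le1-\tau/2$.

We now compare the actual solution with it. Let $\rho$ be the $L_q$-norm of its main part, let $\bar w=\mathbb E\tilde w\le\rho$, and let $H$ be its total hinge loss in the main problem. Optimality gives
$$\rho^q/q+\lambda H\le(1-\tau/2)^q/q.$$
The map $t\mapsto t^q/q$ is increasing and $1$-Lipschitz on $[0,1]$. Hence $\rho+\lambda H\le1-\tau/2$, and so
$$\bar w\le1-\frac\tau2-\frac H{2N}.$$
By the definition of the anchor, $Nf(o)+\sum_{x\text{ light}}f(x)=2N\bar w$. With $\xi=(1-f)_+$, it follows that

$$N\xi(o)+\sum_{x\text{ light}}\xi(x)\ge N\tau+H.\tag{8}$$

Let $\nu$ be the number of misclassified atoms in $U$. A correctly classified atom has $\xi(x)\le1$. A misclassified one has
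$$\xi(x)=1-f(x')+32\bar w\le\xi(x')+32.$$
By (a), $H$ is at least the sum of $N\xi(o)$, the losses of all sampled light atoms, and the losses of all guards. The left side of (8) is thus at most $H+|U|+32\nu$. Consequently
$$32\nu\ge N\tau-|U|\ge4Lu-3Lu=Lu,$$
and

$$R(\hat w)\ge\nu\eta\ge\frac{Lu\log(B/2)}{64n}.\tag{9}$$

The bound (7) is larger than (9), so (9) holds in both cases. Finally, $Lu=\Theta(d)$ and $\log(B/2)\ge\frac1{20}\log(e+\kappa)$. This proves Theorem 2. ∎

## 5 A Sparse and a Non-Sparse Scenario

We now compare the exponents on worst-case versions of the two scenarios of Kloft et al.

- The *sparse scenario* consists of all $(1,\Delta)$-separable problems. This is the class for which $\ell_1$-norm MKL is designed.
- The *non-sparse scenario* consists of all $(\infty,\Delta)$-separable problems. Here the average of the kernels already achieves margin $\Delta^{-1/2}$.

**Corollary 8.** *Let $\Delta$ exceed a universal constant, and let $n\ge M\ge\Delta^{10}$. In the non-sparse scenario, the worst-case expected error of hard-margin $\ell_p$-norm MKL has the following order.*

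| Range of $p^*$ | Worst-case expected error |
|---|---|
| $1\le p^*\le\log(eM)$ | $p^*\Delta/n$ |
| $\log(eM)\le p^*\le M$ | $\Delta\log M\cdot\log(e+p^*/\log M)/n$ |
| $M\le p^*\le\infty$ | $\Delta\log^2M/n$ |

*The last two rows also hold in the sparse scenario. None of these orders changes if $C$ is chosen with knowledge of the true error. In the sparse scenario, every learning algorithm has worst-case expected error $\Omega(\Delta\log M/n)$, and $p=1+1/\log M$ attains this order.*

**Proof.** The assumptions give $n\ge d\log^2d$ and $\sqrt M\le\min\{\Delta M,n/d\}\le M^{1.1}$. Hence $\log(e+\kappa)$ has the order of $\log(e+\min\{p^*/\ell,M\})$.

The instance of Theorem 2 belongs to both scenarios, which gives the lower bounds in the table. By (1), non-sparse problems are $(p,\Delta)$-separable for every $p$. Sparse problems are $(p,e\Delta)$-separable when $p^*\ge\log(eM)$. Integrating Theorem 1 over $\delta$ gives the upper bounds. The choice $p=1+1/\log M$ corresponds to $p^*=\log(eM)$.

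For arbitrary algorithms, take $u$ and $L$ as in Section 4 with $p=1$. Use the features $s_j\varepsilon_i$ on $L$ groups of $u$ points. Given labels $y_j\in\{\pm1\}^u$, Proposition 7 provides $|a_j|\le1$ with $\mathbb E[a_j\varepsilon]=y_j/\sqrt{3u}$. The weights $\sqrt{3u}\,\Pi/|I|$ realize these labels with margin $1$ and have squared $\ell_1$-norm $3u\le\Delta$.

Thus $V=Lu=\Theta(\Delta\log M)$ points are shattered. For a class that shatters $V\le n$ points, every learner has expected error $\Omega(V/n)$ on some realizable distribution (Devroye et al., 1996, Theorem 14.1). ∎

Under these assumptions, both comparisons suggested by the bounds of Kloft et al. change. In the non-sparse scenario the exponents do not tie: $p=1$ loses a factor of order $\log^2M$ against the unweighted sum. In the sparse scenario $p=1$ is not best: it loses a factor of order $\log M$ against a slightly non-sparse norm.

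### 5.1 Limitations

The results concern worst cases, and $p=1$ may be the best choice on a particular problem. We have not optimized the constants, which are too large for numerical use. Theorem 1 does not cover non-separable samples, an unregularized offset, or other tie-breaking rules at $p=1$. We do not claim that it is tight when $M<\Delta^{10}$ or $n<d\log^2d$.

## 6 Conclusion

For separable data, bounded kernels and the parameter range of Theorem 2, we determined the worst-case error of $\ell_p$-norm MKL for every $p$. The factor $d/n$ reflects the size of the hypothesis class. The factor $\log(e+\kappa)$ arises as $p$ approaches $1$, where the class no longer grows but the regularizer keeps losing curvature. The optimizer can then lower its objective by misclassifying unsampled points.

This gives one rigorous sense in which sparse MKL is prone to poor solutions, as Kloft et al. observed empirically. Whether the same dependence on $p$ holds under label noise remains open.

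## Appendix A. The Limit p ↓ 1

**Proposition 9.** *On a separable sample, the hard-margin problem for $p=1$ has a unique minimizer whose mixture has maximum entropy. The hard-margin solutions for $p>1$ converge to it as $p\downarrow1$.*

**Proof.** All minimizers lie in the blockwise span of the sample, which has finite dimension. For $p=1$ the optimal mixture is $\theta_m=\|w_m\|/\|w\|_{2,1}$. Maximizing its entropy over the compact set of minimizers is therefore the same as minimizing $G(w)=\sum_m\|w_m\|\log\|w_m\|$.

Suppose $w$ and $w'$ both minimize $G$ on this set. Their midpoint also has minimal norm, so the triangle inequality is tight in every block. Corresponding blocks are thus nonnegative multiples of a common vector. Strict convexity of $t\log t$ then forces $w=w'$. Call this point $w^1$.

Let $w^q$ be the solution for the block exponent $q>1$. These vectors are bounded, since $\|w^q\|_{2,q}\le\|w^1\|_{2,1}$. From $t^q\ge t+(q-1)t\log t$ and optimality,
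$$\|w^q\|_{2,1}+(q-1)G(w^q)\le\|w^q\|_{2,q}^q\le\|w^1\|_{2,q}^q=\|w^1\|_{2,1}+(q-1)G(w^1)+o(q-1).$$
So every limit point as $q\downarrow1$ is a minimizer for $p=1$. Because $\|w^q\|_{2,1}\ge\|w^1\|_{2,1}$, we also get $\limsup G(w^q)\le G(w^1)$. Every limit point therefore equals $w^1$. ∎

## References

- P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.
- L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 11, 1999.
- C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.
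- C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 53, 2003.
- A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*, 2019.
- A. Grønlund, L. Kamma and K. G. Larsen. Margins are insufficient for explaining gradient boosting. *NeurIPS*, 2020.
- A. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.
- S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.
- S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
- M. M. Høgsgaard, K. G. Larsen and M. Ritzert. AdaBoost is not an optimal weak to strong learner. *ICML*, 2023.
- M. Kloft and G. Blanchard. The local Rademacher complexity of ℓp-norm multiple kernel learning. arXiv:1103.0790, 2011.
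- M. Kloft, U. Brefeld, S. Sonnenburg and A. Zien. Non-sparse regularization for multiple kernel learning. arXiv:1003.0079, 2010.
- G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.
- K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
- C. Micchelli and M. Pontil. Learning the kernel function via regularization. *JMLR*, 6, 2005.
- T. Suzuki. Unifying framework for fast learning rate of non-sparse multiple kernel learning. *NIPS*, 2011.
- T. Zhang. On the dual formulation of regularized linear systems with convex risks. *Machine Learning*, 46, 2002.
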